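\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{The Marginal Price of Explainability Vanishes\\ in Directed Exponential Grids with Independent Precedents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In data-driven explainable optimization, a solution is rewarded for resembling solutions used in the past. Experiments with shortest paths suggest that the first gains in explainability cost almost nothing. We prove this for large directed planar grids in which each vertex offers an independent exponentially distributed saving. The precedent is the optimal path of an independent instance, or any fixed route that is H\"older continuous with exponent $2/3$. For small $\rho$, sharing a fraction $\rho$ of the vertices with the precedent raises the cost per step by only $O(\rho/\log(1/\rho))$, with high probability. The underlying theorem states that a reward $\lambda\in(0,1]$ per shared vertex improves the optimum by at least $e^{-C/\lambda}$ per step. For a straight precedent, whether there is any improvement is the slow bond problem, which was solved by Basu, Sidoravicius and Sly. We obtain a lower bound of the order predicted in physics, and we obtain it for precedents that fluctuate as much as an optimal path does.
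\end{abstract}

\section{Introduction}

\subsection{Motivation}

Aigner et al.\ (2024) call a solution explainable if it is close to solutions that were implemented for similar historic instances. They compute the trade-off between cost and explainability for shortest paths in random grids and in a road network. In both cases, a small increase in cost buys a large gain in explainability. Much of the appeal of the framework rests on this observation, which their complexity results do not address.

Two questions arise. Does the effect survive in large networks? And does it require that the history carries information about the present instance?

Consider a path of $n$ steps in a random grid, and a precedent that was optimal for an unrelated instance. Following the precedent for $\rho n$ consecutive steps costs an amount proportional to $\rho n$. If this were the best strategy, every shared vertex would have a fixed positive price. A decision maker who values explainability below this price would then essentially ignore the history. We show that there is no such threshold in the standard exactly solvable planar grid.

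\subsection{Our Contributions}

After a review of the literature in Section~\ref{sec:lit}, we describe the model in Section~\ref{sec:model}. Paths are monotone and join opposite corners of a square grid. Each vertex offers an independent exponential saving, and $\omega(\pi)$ is the total saving of a path $\pi$.

The proofs are in Section~\ref{sec:disc}. Let the precedent $\eta$ be the optimal path of an independent instance, or a fixed $2/3$-H\"older route. Theorem~\ref{th:main} shows that for every $\lambda\in(0,1]$, with probability tending to one as $n\to\infty$,
\[
\max_\pi\big(\omega(\pi)+\lambda|\pi\cap\eta|\big)\ \ge\ \max_\pi\omega(\pi)+e^{-C/\lambda}\,n .
\]
It follows that sharing $\rho n$ vertices costs $O(\rho n/\log(1/\rho))$ for small fixed $\rho$ (Corollary~\ref{cor:price}). The price per shared vertex thus tends to zero with $\rho$. It also follows that every positive weight on explainability has an effect of order $n$, however the similar instances are selected from an independent history of moderate size (Corollary~\ref{cor:ws}). Finally, a bond of rate $1-\lambda$ lowers the maximal current of the totally asymmetric exclusion process by at least $e^{-O(1/\lambda)}$ (Corollary~\ref{cor:slow}).

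We do not prove matching bounds in the other direction. This and other limitations are discussed in Section~\ref{sec:concl}.

\section{Related Literature}\label{sec:lit}

\paragraph{Explainability in Optimization.}
Aigner et al.\ (2024) introduce the model used here. They show that its weighted sum version with Hamming distances is polynomially solvable for paths in acyclic graphs. Aigner et al.\ (2025) study the choice of instance features. Forel et al.\ (2023) and Schild et al.\ (2025) explain decisions through changes in the input, and Gupta et al.\ (2023) bound the price of explaining a clustering by a decision tree. Aldous and Percus (2003) ask the opposite of our question, namely what it costs to move away from the optimum of a random instance.

\paragraph{Attraction to a Line.}
Janowsky and Lebowitz (1992) asked whether an arbitrarily weak slow bond lowers the current of the exclusion process. In our terms, this is the case in which $\eta$ is the diagonal. Non-rigorous arguments predict an effect of order $e^{-\Theta(1/\lambda)}$ (Tang and Lyuksyutov, 1993; Costin et al., 2013). Basu, Sidoravicius and Sly (2014) proved that the effect is positive, and Sarkar, Sly and Zhang (2024) proved that it is smaller than every power of $\lambda$. We know of no earlier lower bound of the predicted order, and of no earlier proof of attraction to an independent optimal path.

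The work of Basu, Sidoravicius and Sly is the closest to ours. From it we take the ideas of averaging over translates of the rewarded line, of collecting local improvements at many scales, and of creating alternative paths by resampling a box between two barriers. We add two steps. A log-concavity argument shows that detours of relative cost $\varepsilon$ have density at least of order $\varepsilon$, with a failure probability small enough to cover all relevant optimal subpaths at once. This allows us to reuse the gains from small scales \emph{on the detours} of larger scales, which produces the rate $e^{-C/\lambda}$.

\section{A Model for Explainable Paths in Random Grids}\label{sec:model}

\subsection{The Framework}

We rotate the grid by $45$ degrees. Vertices are pairs $(t,x)\in\mathbb Z^2$ with $t+x$ even, and $t$ is called the layer. A path is a function $\pi$ on an interval $[t_0,t_1]$ of layers such that $(t,\pi(t))$ is a vertex and $\pi(t+1)-\pi(t)=\pm1$. Larger values of $x$ lie to the right. An instance consists of independent exponential weights $\omega(t,x)$ of mean one. We set
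\[
\omega(\pi)=\sum_{t_0<t\le t_1}\omega(t,\pi(t)).
\]
Let $T(u,v)$ be the largest weight of a path from $u$ to $v$. The maximizer is almost surely unique and is called the \emph{geodesic}. Two paths cannot cross without meeting, so geodesics whose endpoints are ordered from left to right are ordered throughout.

For even $n$, the nominal problem asks for the geodesic from $(0,0)$ to $(n,0)$. We write $T_n$ for its weight. All feasible paths have $n$ steps, so this is a shortest path problem in which each vertex costs a constant minus its saving $\omega$.

Let $\ov(\pi,\eta)$ count the layers $t_0<t\le t_1$ with $\pi(t)=\eta(t)$. The Hamming distance between two feasible paths is $2(n-\ov(\pi,\eta))$. For precedents $\eta^1,\dots,\eta^N$ with weights $\tilde\lambda_i\ge0$ and for $\alpha\in(0,1)$, the weighted sum model of Aigner et al.\ (2024) becomes
\begin{equation}
\max_\pi\ \omega(\pi)+\frac{2(1-\alpha)}{\alpha}\sum_{i=1}^N\tilde\lambda_i\ov(\pi,\eta^i). \tag{WS}\label{ws}
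\end{equation}
It suffices to analyze one precedent. We even reward only the overlap in even layers, denoted by $\ov_2\le\ov$. For a given reward $\lambda$, we define
\[
T^\eta(u,v)=\max_{\pi:u\to v}\big(\omega(\pi)+\lambda\ov_2(\pi,\eta)\big),\qquad T_n^\eta=T^\eta((0,0),(n,0)).
\]

\subsection{Known Estimates}

The letters $C,c$ denote positive constants that may change between occurrences. Let $\mu(t,x)=t+\sqrt{t^2-x^2}$, so that $2t-x^2/t\le\mu(t,x)\le 2t-x^2/(2t)$. We use three standard facts.

\begin{itemize}
\item[(F1)] Let $\psi<1$. Take segments of length at most $s^{2/3}$ in layers $0$ and $s$ whose centers differ by at most $\psi s$. With probability at least $1-Ce^{-cy}$, all connected pairs $u,v$ from these segments satisfy $|T(u,v)-\mu(v-u)|\le ys^{1/3}$. The constants depend only on $\psi$ (Ledoux and Rider, 2010; Basu, Ganguly and Zhang, 2021, Theorem~4.2).
\item[(F2)] For $|x|\le s/2$, the geodesic from $(0,0)$ to $(s,x)$ stays within $ys^{2/3}$ of the straight line with probability at least $1-Ce^{-cy}$ (Basu, Sidoravicius and Sly, 2014; Basu, Ganguly and Zhang, 2021, Appendix~C).
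\item[(F3)] The function $(x,x')\mapsto s^{-1/3}\big(T((0,xs^{2/3}),(s,x's^{2/3}))-2s\big)$ converges in law, locally uniformly, to a continuous random function. Each value of the limit has a shifted and rescaled Tracy--Widom distribution, whose support is $\mathbb R$ (Johansson, 2000; Dauvergne and Vir\'ag, 2021).
\end{itemize}

We also use that decreasing events of independent variables are positively correlated (Harris, 1960), and that marginals of log-concave functions are log-concave (Pr\'ekopa, 1973).

\section{Model Discussion}\label{sec:disc}

We begin with a heuristic outline. Over $s$ layers, an optimal path moves by about $s^{2/3}$, and its weight fluctuates by about $s^{1/3}$. It meets a nearby precedent about $s^{1/3}$ times. The reward is therefore a small multiple of the fluctuations at every scale, and no single scale is decisive. However, a reward $a$ pays for detours of cost about $as^{1/3}$, and these exist on a fraction of the path proportional to $a$. Each scale should thus raise the effective reward from $a$ to $a+ca^2$, which makes it large after $O(1/\lambda)$ scales.

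\subsection{Regularity of Good Paths}

The \emph{deficit} of a path with $\ell$ steps is $\df(\pi)=\max\{0,2\ell-\omega(\pi)\}$. A \emph{window} of length $s$ is an interval $I=[ks,(k+1)s]$. The weights of $I$ are those in the layers $ks<t\le(k+1)s$. The window is \emph{dyadic} if $s$ is a power of two. We write $\Delta_I\pi$ for the increment of $\pi$ over $I$, and $\osc_I\pi=\max_I\pi-\min_I\pi$. The \emph{cells} at scale $s$ are the intervals $[is^{2/3},(i+1)s^{2/3})$.

\begin{lemma}\label{lem:energy}
There is an absolute constant $C_0\ge1$ with the following property. Let $q\in(0,1]$. For each window of length $s$ and each cell, fix a ``bad'' event of probability at most $q$ that depends only on the weights of the window. Call a window bad for $\pi$ if this event occurs for the cell in which $\pi$ enters it. With probability at least $1-e^{-y}$, every path $\pi$ on $[0,ms]$ that starts in a given cell satisfies
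\begin{equation}\label{eq:energy}
\sum_I\frac{(\Delta_I\pi)^2}{s^{4/3}}+\log(1/q)\cdot\#\{I\text{ bad for }\pi\}\le C_0\Big(m+y+\frac{\df(\pi)}{s^{1/3}}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $T_k(i,i')$ be the largest weight of a path that crosses window $k$ from cell $i$ to cell $i'$. Set
\[
X_k(i,i')=s^{-1/3}(T_k(i,i')-2s)+(i-i')^2/20 .
\]
These variables have uniformly exponential upper tails. For cells at distance at most $s/2$, this follows from (F1). For more distant cells and large $s$, all paths in question lie in one lattice rectangle. We widen its short side to $s/100$ if necessary. Its corners then have $\mu\le1.9s$, and we apply (F1) to them. For bounded $s$ the claim is clear. Hence $\EE e^{2bX_k(i,i')}\le C$ for some $b>0$.

For a sequence of cells $(i_k)$, let $z_k=i_{k+1}-i_k$, and let $B_k$ indicate the bad event of window $k$ and cell $i_k$. Consider the sum of
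\[
\exp\sum_k\Big(bX_k(i_k,i_{k+1})-bz_k^2/40+\tfrac12\log(1/q)B_k\Big)
\]
over all sequences with the given first cell. By independence of the windows and the Cauchy--Schwarz inequality, its expectation is at most $C^m$. So with probability at least $1-e^{-y}$, every exponent is at most $m\log C+y$. For the cells visited by $\pi$, we have $\sum_kX_k\ge\sum_kz_k^2/20-\df(\pi)s^{-1/3}$ and $(\Delta_I\pi)^2s^{-4/3}\le2z_k^2+2$. This gives \eqref{eq:energy}.
\end{proof}

\begin{lemma}\label{lem:osc}
Let $\ell$ be a power of two, let $y\ge1$, and fix a cell at scale $\ell$. With probability at least $1-Ce^{-y}$, every path $\pi$ on $[0,\ell]$ that starts in this cell and has $\df(\pi)\le y\ell^{1/3}$ satisfies
\begin{equation}\label{eq:osc}
\sum_{|I|=s}(\osc_I\pi)^2\le C_1\big(\ell s^{1/3}+y\ell^{1/3}s\big)
\end{equation}
for all powers of two $s\le\ell$. Here $C_1\ge1$ is absolute. In particular, $\osc_I\pi\le\sqrt{2C_1y}\,(s/\ell)^{1/6}\ell^{2/3}$ for each of these windows.
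\end{lemma}

\begin{proof}
For each $s$, apply Lemma~\ref{lem:energy} with $m=\ell/s$, with $q=1$, and with $y+m$ in place of $y$. There are at most $3m$ starting cells, so the failure probabilities sum to at most $Ce^{-y}$. We obtain \eqref{eq:osc} with $\Delta_I$ in place of $\osc_I$ and with constant $2C_0$.

Now $\osc_I\pi\le2\sum_{s'\le s}\max|\Delta_{I'}\pi|$, where the maximum is over the dyadic windows $I'\subseteq I$ of length $s'$. Minkowski's inequality and summation of two geometric series complete the proof.
\end{proof}

\subsection{Cheap Detours}\label{sec:detours}

Fix $L\ge1$ and $q\in(0,1)$. All constants in this subsection may depend on them, and $s$ is a sufficiently large power of two.

A \emph{detour} of $\pi$ is a path with at least two steps that meets $\pi$ exactly in its own two endpoints. Its \emph{gap} is the weight of the bypassed part of $\pi$ minus the weight of the detour. Thus $\pi$ is a geodesic if and only if no gap is negative.

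We call $\pi$ \emph{calm} in a window $I$ of length $s$ if $\osc_I\pi\le Ls^{2/3}$. Within a window, we number the layers from $0$ to $s$. We measure \emph{positions} in units of $s^{2/3}$, starting from the left end of the cell in which $\pi$ enters. A calm path thus stays in $[-2L,2L]$. Specified positions are rounded down to vertices.

A detour is \emph{useful} in $I$ if it lies within the layers of $I$ and stays in $[8L,12L]$ throughout some dyadic window of length $\delta s$. The constant $\delta$ is a negative power of two and is chosen below.

Let $Q$ be the box of vertices with layers in $(s/4,3s/4]$ and positions in $[9L,11L]$. Let $z_1$ and $z_2$ have position $10L$ in layers $s/4$ and $3s/4$. We define four events and choose their constants in the order given.

\begin{itemize}
\item[(E1)] For all $u$ in layer $s/8$ and $v$ in layer $7s/8$ with positions in $[-2L,2L]$,
\[
T(u,z_1),\,T(z_2,v)\ge s/4-K_1s^{1/3},\qquad T(u,v)\le 3s/2+K_1s^{1/3}.
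\]
By (F1), we can choose $K_1$ so that this fails with probability at most $q/3$.

\item[(E2)] Some path from $z_1$ to $z_2$ through $Q$ has weight at least $s+4K_1s^{1/3}$.

This event depends only on the weights in $Q$ and has probability at least some $\beta_1>0$. To see this, cut the segment from $z_1$ to $z_2$ into $p$ pieces of length $\sigma=s/(2p)$, where $p$ is a power of two. By (F2) and (F3), with probability bounded away from zero, the geodesic of a piece has weight at least $2\sigma+\sigma^{1/3}$ and stays within $C\sigma^{2/3}$ of the segment. The pieces are independent, and a large constant $p$ suffices.

\item[(E3)] (a) Every geodesic across the window whose endpoints both have position at least $-2L$, and at least one of them position greater than $X$, avoids $Q$.

By the ordering of geodesics, it suffices that the geodesics from $X$ to $-2L$ and from $-2L$ to $X$ pass to the right of $Q$. By (F2), we can choose $X\ge2L$ so that (a) fails with probability at most $q\beta_1/12$. Next we choose $K_2$ as in (E4) below.

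(b) Every path across the window that starts in $[-2L,X]$ and has deficit at most $K_2s^{1/3}$ has three properties. It stays in $[-K_3,K_3]$. Its position varies by at most $L$ in each dyadic window of length $\delta s$. It collects weight at most $s/4+K_3s^{1/3}$ in each eighth of the window.

By Lemma~\ref{lem:osc} and (F1), we can choose $K_3$ and $\delta$ so that (b) fails with probability at most $q\beta_1/12$.

\item[(E4)] Every geodesic across the window with both endpoints in $[-2L,X]$ has deficit at most $K_2s^{1/3}$. Given $X$, (F1) lets us choose $K_2$ so that this fails with probability at most $q/3$.
\end{itemize}

The window is \emph{typical} for the given cell if (E1) and (E4) hold and, given the weights outside $Q$, the conditional probability that (E3) fails is at most $\beta_1/2$. By Markov's inequality, a window is atypical with probability at most $q$. It is typical for $\pi$ if it is typical for the cell in which $\pi$ enters.

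\begin{lemma}\label{lem:key}
There is a constant $c_1\in(0,1]$ such that the following holds. Fix a path $\pi$ on $[0,ms]$, a set $\K$ of windows in which $\pi$ is calm, a number $k\ge0$ and $\varepsilon\in(0,1]$. Let $Y$ be the probability that $\pi$ is a geodesic, at least $k$ windows of $\K$ are typical for $\pi$, and no window of $\K$ has a useful detour with gap below $\varepsilon s^{1/3}$. Then
\[
Y\le e^{-c_1\varepsilon k}\,\PP(\pi\text{ is a geodesic}).
\]
\end{lemma}

\begin{proof}
For $\theta\in\mathbb R$, let $A(\theta)$ be the event that all detours useful in a window of $\K$ have gap at least $\theta s^{1/3}$, and all other detours have gap at least zero. These conditions are linear inequalities in $(\omega,\theta)$, and the weights have a log-concave density. Hence $\theta\mapsto\PP(A(\theta))$ is log-concave. The event $A(0)$ says that $\pi$ is a geodesic.

Let $K_4=K_2+8K_3$, and let $\nu$ be the number of typical windows in $\K$. We show below that, for a constant $\beta>0$,
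\begin{equation}\label{eq:relax}
\PP(A(-K_4))\ge\EE\big[\mathbf 1_{A(0)}(1+\beta)^{\nu}\big].
\end{equation}
The right-hand side is at least $(1+\beta)^kY$, and $\PP(A(\varepsilon))\ge Y$. Log-concavity at the points $-K_4<0<\varepsilon$ then gives $\PP(A(0))\ge(1+\beta)^{k\varepsilon/(K_4+\varepsilon)}Y$, which proves the lemma.

\emph{Barriers.} In a window of $\K$, let $R$ consist of the vertices off $\pi$ with positions in $[-K_3,K_3]$ and layers in $(0,s/8]$ or $(7s/8,s]$. The window \emph{has barriers} if every path that crosses its first or last eighth using only weights from $R$ collects at most $s/4-K_4s^{1/3}$. This event is decreasing in the weights of $R$.

Its probability is at least a constant $\beta_2>0$ that does not depend on $\pi$. Indeed, it suffices to impose the bound on all crossings with endpoints in $[-K_3-1,K_3+1]$. By (F3), each pair of positions has a neighborhood on which this bound holds with probability bounded away from zero for large $s$. Finitely many such neighborhoods cover all pairs, and Harris' inequality combines them.

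\emph{Modifying an instance.} For $\J\subseteq\K$, let $S_\J$ be the event that $A(0)$ holds and all windows of $\J$ are typical. Let $A_\J$ be the event that $A(-K_4)$ holds and that the windows containing a detour of negative gap are exactly those in $\J$.

Take $\omega\in S_\J$. Let $\omega^+$ differ from $\omega$ only in the boxes $Q$ of the windows in $\J$, and suppose that it satisfies (E2) and (E3) in these windows. Let $\omega'$ arise from $\omega^+$ by lowering weights in their sets $R$, and suppose that all these windows have barriers under $\omega'$. We claim that $\omega'\in A_\J$. Note that the three instances agree on $\pi$, that $\omega'\le\omega^+$ everywhere, and that $\omega'\le\omega$ outside the boxes.

Let $D$ be a detour with negative gap under $\omega'$, and let $\xi$ be $\pi$ with $D$ inserted. There is a window $I\in\J$ whose box is met by $D$ and in which the piece $\xi_I$, with endpoints $u,v$, satisfies
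\begin{equation}\label{eq:beat}
\omega'(\xi_I)>T_\omega(u,v).
\end{equation}
Otherwise we could replace each piece that meets such a box by an $\omega$-geodesic. This would give a path of larger $\omega$-weight than $\pi$.

As $D$ meets $Q$, the path $\xi$ lies weakly to the right of $\pi$. So $u$ and $v$ have positions at least $-2L$. If one position exceeded $X$, the $\omega^+$-geodesic from $u$ to $v$ would avoid $Q$ by (E3a). Then $\omega'(\xi_I)\le T_{\omega^+}(u,v)\le T_\omega(u,v)$, contrary to \eqref{eq:beat}. Therefore (E4) applies and yields
\[
\omega^+(\xi_I)\ge\omega'(\xi_I)>2s-K_2s^{1/3},
\]
so $\xi_I$ has the three properties in (E3b).

If $D$ extended beyond $I$, it would cross a barrier. Then $\omega'(\xi_I)\le2s+(7K_3-K_4)s^{1/3}$, which is impossible. So $D$ lies within $I$. It meets $Q$ and varies by at most $L$ in windows of length $\delta s$, so it is useful. By (E4) and (E3b), its gap is at least $-(K_2+8K_3)s^{1/3}$. Thus $A(-K_4)$ holds, and negative gaps occur only in windows of $\J$.

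Conversely, let $I\in\J$. By (E1) and (E2), some path that leaves $\pi$ in layer $s/8$, visits $z_1$ and $z_2$, and returns in layer $7s/8$ has $\omega'$-weight at least $3s/2+2K_1s^{1/3}$. By (E1), this exceeds the weight of the corresponding part of $\pi$. So $I$ contains a detour of negative gap, and the claim follows.

\emph{Counting.} Let $\mathcal D$ be the set of instances with the following property: whenever weights in the sets $R$ of $\J$ are weakly lowered so that all windows of $\J$ have barriers, the result lies in $A_\J$. This set is semialgebraic in finitely many weights, and it is decreasing in the weights of these sets $R$.

Resampling the boxes of $\J$ preserves the law of the instance. Given $\omega\in S_\J$, it produces (E2) and (E3) in all windows of $\J$ with probability at least $(\beta_1/2)^{|\J|}$. By the claim, $\PP(\mathcal D)\ge(\beta_1/2)^{|\J|}\PP(S_\J)$.

An instance in $\mathcal D$ that already has all the barriers lies in $A_\J$. Harris' inequality, applied conditionally on the weights outside the sets $R$, therefore gives
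\[
\PP(A_\J)\ge\beta_2^{|\J|}\PP(\mathcal D)\ge\beta^{|\J|}\PP(S_\J),\qquad\beta=\beta_1\beta_2/2 .
\]
The events $A_\J$ are disjoint subsets of $A(-K_4)$. Summing over $\J$ proves \eqref{eq:relax}.
\end{proof}

Now let $\eta$ be a fixed path, and let $\gamma$ be the geodesic between two fixed vertices in layers $0$ and $ms$. Consider a window in which both $\eta$ and $\gamma$ are calm. We call it \emph{eligible} if it is typical for $\gamma$. We call it \emph{$\varepsilon$-cheap} if $\gamma$ has a useful detour in it with gap below $\varepsilon s^{1/3}$.

\begin{cor}\label{cor:cheap}
Let $c_2=c_1/36$ and $\varepsilon\in(0,1]$. The probability that at least $m/2$ windows are eligible but fewer than $c_2\varepsilon m$ are $\varepsilon$-cheap is at most $2e^{-c_2\varepsilon m}$.
\end{cor}

\begin{proof}
Partition the windows into at most $m/p+1$ groups of size at most $p=\lceil8/(c_1\varepsilon)\rceil$. On the event in question, fewer than $m/(4p)$ windows are cheap. So the groups without a cheap window contain at least $m/4$ eligible windows. For each set of groups and each possible value $\pi$ of $\gamma$, apply Lemma~\ref{lem:key} to those windows of these groups in which $\pi$ and $\eta$ are calm. Summation gives the bound $2^{m/p+1}e^{-c_1\varepsilon m/4}\le2e^{-c_1\varepsilon m/8}$.
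\end{proof}

\subsection{Amplifying the Reward}

Fix $L_0\ge2C_1$. We use Section~\ref{sec:detours} with $L=4\sqrt{L_0}$ and $q=e^{-8C_0}$. Constants may now depend on $L_0$ but not on $\lambda$, and $\lambda$ is sufficiently small.

Let $\Lambda=1/\lambda$, and let $M$ be a power of two in $[\Lambda^6,2\Lambda^6]$. With a small constant $c_3>0$ that is fixed in the next proof, define
\[
\ell_j=M^{3j+1},\qquad a_0=\lambda/2,\qquad a_{j+1}=a_j\big(1+c_3\min\{a_j,1\}\log M\big).
\]
Let $J$ be the first index with $a_J\ge\Lambda^3$, and set $r=\ell_J$. Doubling a value $a$ takes at most $1+1/(c_3\min\{a,1\}\log M)$ steps. Summing over the $O(\log\Lambda)$ doublings gives $J\le C\log\Lambda+C\Lambda/\log M$, and so
\begin{equation}\label{eq:r}
r\le e^{C/\lambda}.
\end{equation}

A path on a window of length $\ell$, or its pair of endpoints, is \emph{straight} if the increment is at most $\Lambda\ell^{2/3}$ in absolute value. A path $\eta$ on $[0,r]$ is \emph{regular} if the following holds in every dyadic window of length $\ell\ge M$ on which it is straight: for all powers of two $s\le\ell$, the subwindows of length $s$ satisfy
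\begin{equation}\label{eq:reg}
\sum_{|I|=s}(\osc_I\eta)^2\le L_0\big(\ell s^{1/3}+\Lambda^2\ell^{1/3}s\big).
\end{equation}
For $s\le\ell/M$, the right-hand side is at most $2L_0(\ell/s)s^{4/3}$. For $s=\ell$, we obtain an oscillation of at most $C\Lambda\ell^{2/3}$.

Below, $h$ always denotes an even integer. The gain from the translated precedent $\eta+h$ is
\[
g_h(u,v)=T^{\eta+h}(u,v)-T(u,v)\ge0 .
\]

\begin{lemma}\label{lem:amp}
Let $\eta$ be a fixed straight and regular path on $[0,r]$ with endpoints $u_0=(0,0)$ and $v_0$. Then the average of $\EE g_h(u_0,v_0)$ over $|h|\le\Lambda^2r^{2/3}$ is at least $\Lambda r^{1/3}/4$.
\end{lemma}

\begin{proof}
Put $\varepsilon_j=\delta\min\{a_j,1\}/(10L)$, so that $\varepsilon_j\ge c\lambda$. Consider all dyadic windows in $[0,r]$ of length $\ell\ge M$, and all straight pairs $u,v$ in their end layers such that $u$ can be reached from $u_0$. Let $G$ be the event that the following hold for all of them.
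\begin{itemize}
\item[(G1)] The geodesic from $u$ to $v$ has deficit at most $2\Lambda^2\ell^{1/3}$ and satisfies \eqref{eq:reg}.
\item[(G2)] For all powers of two $s\in[M,\ell]$, all paths from $u$ across the window satisfy \eqref{eq:energy} with $y=\Lambda^2$, where bad means atypical.
\item[(G3)] If $\ell=\ell_{j+1}$, then for no power of two $s\in[M,\ell/M]$ does the event of Corollary~\ref{cor:cheap} occur with $\varepsilon=\varepsilon_j$.
\end{itemize}
By (F1), Lemmas~\ref{lem:energy} and~\ref{lem:osc}, and Corollary~\ref{cor:cheap}, the event $G$ fails with probability at most $Cr^4e^{-c\Lambda^2}$. By \eqref{eq:r}, this is below $1/2$.

We show by induction on $j$ that the following holds on $G$. For each such pair $u=(t_0,x)$, $v$ in a window of length $\ell_j$ on which $\eta$ is straight,
\begin{equation}\label{eq:ind}
\sum_{h:\ |h-(x-\eta(t_0))|\le\Lambda^2\ell_j^{2/3}}g_h(u,v)\ \ge\ a_j\ell_j .
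\end{equation}
For $j=J$ this proves the lemma, because there are at most $2\Lambda^2r^{2/3}$ values of $h$.

Let $\gamma$ be the geodesic from $u$ to $v$, and let $\varphi=\gamma-\eta$. By \eqref{eq:reg}, $\varphi$ varies by at most $C\Lambda\ell^{2/3}$ on a window of length $\ell$ as above. Hence all values of $h$ used below lie in the range of the sum in \eqref{eq:ind}. For $j=0$, the path $\gamma$ earns $\lambda$ in each even layer $t$ from the translate $h=\varphi(t)$. This proves the base case.

For the induction step, let $\ell=\ell_{j+1}$, $a=a_j$ and $\varepsilon=\varepsilon_j$. We call the subwindows of length $\ell_j$ \emph{blocks}. Let $\xi$ be any path from $u$ to $v$, and let $B$ be a block starting in layer $t$. Define $p_{\xi,B}(h)$ as the gain $g_h$ between the endpoints of $\xi$ on $B$ if $|h-(\xi(t)-\eta(t))|\le\Lambda^2\ell_j^{2/3}$, and as zero otherwise. Optimizing separately in each block shows that
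\begin{equation}\label{eq:blocks}
T^{\eta+h}(u,v)\ge\omega(\xi)+\sum_Bp_{\xi,B}(h).
\end{equation}
By induction, $\sum_hp_{\xi,B}(h)\ge a\ell_j$ whenever both $\xi$ and $\eta$ are straight on $B$.

\emph{Detours at one scale.} We use the scales $s=16^iM\ell_j\le M^2\ell_j$ with $i\ge0$. Their number $k$ is at least $\log M/\log16$. Each satisfies $m=\ell/s\ge M$ and $\Lambda^2\ell_j^{2/3}\le s^{2/3}$.

By \eqref{eq:reg}, at most $4L_0m/L^2=m/4$ windows of length $s$ fail to be calm for $\gamma$ or $\eta$. By (G1) and (G2), at most $2C_0m/\log(1/q)=m/4$ are atypical. So (G3) provides at least $c_2\varepsilon m$ cheap windows. Choose one cheap useful detour in each, and let $\xi_s$ be $\gamma$ with all of them inserted.

The paths $\gamma$ and $\xi_s$ have deficit at most $2\Lambda^2\ell^{1/3}+ms^{1/3}$. By (G2) at scale $\ell_j$, each is straight on all but a fraction $C\lambda^2$ of the blocks. The same holds for $\eta$ by \eqref{eq:reg}.

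For a cheap window $I$ of length $s$ that starts in layer $t_I$, let
\[
H_I=\{h:\ 5Ls^{2/3}\le h-\varphi(t_I)\le14Ls^{2/3}\},\qquad |H_I|\le5Ls^{2/3}.
\]
The chosen detour is useful and $\eta$ is calm. So there are at least $\delta s/\ell_j$ blocks $B\subseteq I$ for which $p_{\xi_s,B}$ is supported in $H_I$.

\emph{Combining the scales.} As $\gamma$ and $\eta$ are calm in $I$, all $h\in H_I$ and $t\in I$ satisfy
\[
3Ls^{2/3}\le h-\varphi(t)\le16Ls^{2/3}.
\]
This has two consequences. First, $p_{\gamma,B}(h)=0$ for $B\subseteq I$ and $h\in H_I$, so taking the detour forfeits none of these gains. Second, since $16^{2/3}>16/3$, nested cheap windows of different scales have disjoint sets $H_I$. For a given $h$, we may therefore insert the detours of all windows with $h\in H_I$ simultaneously. Then \eqref{eq:blocks} gives
\[
g_h(u,v)\ge\sum_Bp_{\gamma,B}(h)+\sum_s\ \sum_{|I|=s:\ h\in H_I}\Big(\sum_{B\subseteq I}p_{\xi_s,B}(h)-\varepsilon s^{1/3}\Big).
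\]

We sum over $h$. If all blocks were straight, the first term would contribute at least $a\ell$, and each cheap window at least $a\delta s-5L\varepsilon s\ge a\delta s/2$. The other blocks reduce the total by at most $(k+1)C\lambda^2a\ell$. The sum is thus at least
\[
a\ell\,\big(1+kc_2\delta\varepsilon/2-(k+1)C\lambda^2\big).
\]
Since $\varepsilon\ge c\lambda$, this is at least $a\ell(1+kc_2\delta\varepsilon/4)$ for small $\lambda$. With $c_3=c_2\delta^2/(40L\log16)$, it is at least $a_{j+1}\ell$.
\end{proof}

\subsection{The Price of Explainability}

\begin{theorem}\label{th:main}
Let $\eta$ be a path from $(0,0)$ to $(n,0)$ that is either
\begin{itemize}
\item[(a)] the geodesic of an instance independent of $\omega$, or
\item[(b)] fixed, with $|\eta(t)-\eta(t')|\le K|t-t'|^{2/3}$ for all $t,t'$.
\end{itemize}
There is a constant $C_*$, absolute in case (a) and depending only on $K$ in case (b), with the following property. For every $\lambda\in(0,1]$ and all even $n$ that are large enough in terms of $\lambda$ and $K$,
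\[
\PP\big(T_n^\eta\ge T_n+e^{-C_*/\lambda}n\big)\ge1-\exp(-n^{1/13}).
\]
\end{theorem}

\begin{proof}
By monotonicity, it suffices to treat small $\lambda$. Take $L_0=2C_1$ in case (a) and $L_0=\max\{2C_1,K^2\}$ in case (b). Let $m=\lfloor n/r\rfloor$, and consider the $m$ windows of length $r$. We first check three properties:
\begin{itemize}
\item[(i)] $\max_t|\eta(t)|\le n^{3/4}$;
\item[(ii)] $\sum_I(\Delta_I\eta)^2\le Cmr^{4/3}$, with $C$ independent of $\lambda$;
\item[(iii)] $\eta$ is straight and regular on at least $m/2$ windows.
\end{itemize}
In case (b), they are immediate. In case (a), (F2) gives (i) outside an event of probability $C\exp(-cn^{1/12})$. In the historic instance, call a window and a cell bad if (G1) fails for some choice of $u_0$ in that cell. This has probability at most $Cr^5e^{-c\Lambda^2}\le e^{-12C_0}$. The geodesic $\eta$ is regular in every window that is not bad for it.

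Extend $\eta$ arbitrarily to $m+1$ windows. By (F1), its deficit is at most $\sqrt n+2r$ outside an event of probability $C\exp(-cn^{1/6})$. Lemma~\ref{lem:energy} with $y=m$ now gives (ii) and shows that at most $m/4$ windows are bad. By (ii), at most $C\lambda^2m$ windows are not straight. This proves (iii).

We now fix $\eta$ with these properties. We discard the windows within distance $n^{4/5}$ of either end. For each remaining window $I$ and each $|h|\le\Lambda^2r^{2/3}$, let $Z_{I,h}$ be the value of $T^\eta$ between the endpoints of $\eta-h$ on $I$. By (i), these pieces can be connected to $(0,0)$ and $(n,0)$. Weights are nonnegative, so $T^\eta_n\ge\sum_IZ_{I,h}$.

By translation invariance, $Z_{I,h}$ has the law of $T+g_h$ between the endpoints of $\eta$ on $I$. The expectation of the first summand is at least
\[
2r-Cr^{1/3}-8(\Delta_I\eta)^2/r.
\]
This follows from (F1) if $|\Delta_I\eta|\le r/2$, and the bound is negative otherwise. By (ii), (iii) and Lemma~\ref{lem:amp}, some $h$ satisfies
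\[
\sum_I\EE Z_{I,h}\ge2n+(\Lambda/8-C)\,mr^{1/3}-o(n)\ge2n+3nr^{-2/3}.
\]
The variables $Z_{I,h}$ are independent and nonnegative, and their second moments are bounded in terms of $r$. So their sum is at least $2n+2nr^{-2/3}$, except with probability exponentially small in $n$. Finally, (F1) gives $T_n\le2n+\sqrt n$ outside an event of probability $C\exp(-cn^{1/6})$. Hence $T_n^\eta-T_n\ge nr^{-2/3}$, and \eqref{eq:r} completes the proof.
\end{proof}

The theorem bounds the Pareto front near the nominal optimum. For comparison, a geodesic visits a given vertex in the bulk of the grid with vanishing probability (Basu, Hoffman and Sly, 2022), so the nominal optimum itself has overlap $o(n)$.

\begin{cor}\label{cor:price}
In the setting of Theorem~\ref{th:main}, fix $0<\rho\le e^{-C_*}$. With probability tending to one, there is a feasible path $\pi$ with
\[
\ov(\pi,\eta)\ge\rho n\qquad\text{and}\qquad T_n-\omega(\pi)\le\frac{2C_*\,\rho}{\log(1/\rho)}\,n .
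\]
\end{cor}

\begin{proof}
Let $\lambda=C_*/\log(1/\rho)\le1$. By Theorem~\ref{th:main}, a path attaining $T^\eta_n$ has at least $\rho n$ rewarded vertices. Follow it up to the $\lceil\rho n\rceil$-th of them, say $z$, and then take the geodesic to $(n,0)$. The first part attains $T^\eta((0,0),z)$, so its weight is at least $T((0,0),z)-\lambda\lceil\rho n\rceil$.

By (i), $z$ lies within $n^{3/4}$ of the diagonal. For all such vertices simultaneously, (F1) gives $T((0,0),z)+T(z,(n,0))\ge T_n-O(n^{3/4})$ with probability tending to one. Here a part with fewer than $2n^{3/4}$ steps is bounded below by zero. The total loss is at most $\lambda\rho n+o(n)$.
\end{proof}

\begin{cor}\label{cor:ws}
Let the history consist of $N\le\exp(n^{1/14})$ instances independent of $\omega$, with their optimal paths. Fix $\alpha\in(0,1)$ and $w>0$. Let the weights $\tilde\lambda_i\ge0$ depend on all data in any way, subject to $\max_i\tilde\lambda_i\ge w$. With probability tending to one, every optimal solution $\pi$ of \eqref{ws} satisfies
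\[
\sum_{i=1}^N\tilde\lambda_i\ov(\pi,\eta^i)\ge\frac{\alpha}{2(1-\alpha)}\,e^{-C_*/\lambda}\,n,\qquad\text{where }\lambda=\min\Big\{1,\frac{2(1-\alpha)w}{\alpha}\Big\}.
\]
\end{cor}

\begin{proof}
By a union bound, the conclusion of Theorem~\ref{th:main} holds for all $N$ precedents. The optimal value of \eqref{ws} is then at least $T_n+e^{-C_*/\lambda}n$, while $\omega(\pi)\le T_n$.
\end{proof}

For the slow bond problem, give the vertices $(t,0)$ exponential weights of rate $1-\lambda$. Let $\kappa(\lambda)$ be the limit of $2\EE T_n/n$ in this model, so that $\kappa(0)=4$. The maximal current of the exclusion process with one bond of rate $1-\lambda$ is $1/\kappa(\lambda)$ (see Basu, Sidoravicius and Sly, 2014).

\begin{cor}\label{cor:slow}
There is an absolute constant $C$ such that $\kappa(\lambda)\ge4+e^{-C/\lambda}$ for all $\lambda\in(0,1)$.
\end{cor}

\begin{proof}
An exponential variable of rate $1-\lambda$ is, in law, one of rate $1$ plus an independent bonus. The bonus is zero with probability $1-\lambda$ and exponential of rate $1-\lambda$ otherwise, so its mean is at least $\lambda$. As $T_n$ is convex and increasing in the weights, Jensen's inequality allows us to replace each bonus by $\lambda$. This gives $T^\eta_n$ for $\eta(t)=t\bmod2$, and Theorem~\ref{th:main}(b) applies with $K=1$.
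\end{proof}

\section{Conclusions and Outlook}\label{sec:concl}

In the directed exponential grid, the price per shared vertex tends to zero as the required overlap becomes small. This confirms, in one model, that the first gains in explainability are almost free. It also calls for care in reading experiments. The effect occurs for precedents that are independent of the present instance, so a cheap first gain does not by itself show that the history is informative.

Our results are asymptotic, and the constants are not suited to numerical prediction. We have not shown that the order $\rho/\log(1/\rho)$ is optimal, although the predictions for the slow bond suggest it. Other weight distributions would require counterparts of (F1)--(F3). Finally, the synthetic experiments of Aigner et al.\ (2024) use instances that share their nominal costs. Our averaging over translates needs independence, so this correlated case remains open.

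\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aigner, K.-M., Goerigk, M., Hartisch, M., Liers, F., and Miehlich, A. (2024). A framework for data-driven explainability in mathematical optimization. \emph{Proc.\ AAAI}. arXiv:2308.08309.

Aigner, K.-M., Goerigk, M., Hartisch, M., Liers, F., Miehlich, A., and R\"osel, F. (2025). Feature selection for data-driven explainable optimization. arXiv:2504.12184.

Aldous, D., and Percus, A.~G. (2003). Scaling and universality in continuous length combinatorial optimization. \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, 100.

Basu, R., Ganguly, S., and Zhang, L. (2021). Temporal correlation in last passage percolation with flat initial condition via Brownian comparison. \emph{Comm.\ Math.\ Phys.}, 383.

Basu, R., Hoffman, C., and Sly, A. (2022). Nonexistence of bigeodesics in planar exponential last passage percolation. \emph{Comm.\ Math.\ Phys.}, 389.

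Basu, R., Sidoravicius, V., and Sly, A. (2014). Last passage percolation with a defect line and the solution of the slow bond problem. arXiv:1408.3464.

Costin, O., Lebowitz, J.~L., Speer, E.~R., and Troiani, A. (2013). The blockage problem. \emph{Bull.\ Inst.\ Math.\ Acad.\ Sin.\ (N.S.)}, 8.

Dauvergne, D., and Vir\'ag, B. (2021). The scaling limit of the longest increasing subsequence. arXiv:2104.08210.

Forel, A., Parmentier, A., and Vidal, T. (2023). Explainable data-driven optimization: From context to decision and back again. arXiv:2301.10074.

Gupta, A., Pittu, M.~R., Svensson, O., and Yuan, R. (2023). The price of explainability for clustering. arXiv:2304.09743.

Harris, T.~E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc.\ Cambridge Philos.\ Soc.}, 56.

Janowsky, S.~A., and Lebowitz, J.~L. (1992). Finite-size effects and shock fluctuations in the asymmetric simple-exclusion process. \emph{Phys.\ Rev.\ A}, 45.

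Johansson, K. (2000). Shape fluctuations and random matrices. \emph{Comm.\ Math.\ Phys.}, 209.

Ledoux, M., and Rider, B. (2010). Small deviations for beta ensembles. \emph{Electron.\ J.\ Probab.}, 15.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci.\ Math.\ (Szeged)}, 34.

Sarkar, S., Sly, A., and Zhang, L. (2024). Infinite order phase transition in the slow bond TASEP. \emph{Comm.\ Pure Appl.\ Math.}, 77.

Schild, A., Gollapudi, S., Gupta, A., Kollias, K., and Sinop, A. (2025). Why is my route different today? An algorithm for explaining route selection. arXiv:2506.05604.

Tang, L.-H., and Lyuksyutov, I.~F. (1993). Directed polymer localization in a disordered medium. \emph{Phys.\ Rev.\ Lett.}, 71.
\endgroup

\end{document}
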